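# Functional Linear Operator Quantile Regression with Heterogeneous Errors: Identification and Logarithmic Minimax Rates for Sparsely Observed Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study functional linear operator quantile regression (FLOQR) when each predictor trajectory is measured at a fixed number $m$ of random times, with normal measurement errors. The regression error may depend on the predictor in any way, provided its conditional density is uniformly regular. For Gaussian predictors with an injective covariance operator, we show that two measurements per subject identify the slope at any given quantile level. For the functional linear model, we determine the minimax rate when the predictor and the slope have Sobolev orders $a>1/2$ and $b>0$, and $m>a+1/2$. The squared $L_2$ risk is of exact order $\ell_n^{-2b/(2a+2b+1)}$, where $\ell_n=\log n/\log\log n$ for noisy measurements and $\ell_n=\log n$ for exact ones. This is the classical rate for fully observed curves, with the sample size $n$ replaced by $\ell_n$. The lower bound holds for certain known predictor laws, including the Ornstein–Uhlenbeck process, and within an arbitrarily small fixed neighborhood of independent Cauchy errors. In the same setting, no fixed $m$ identifies the intercept. For a class of bounded predictors and error-free responses, by contrast, two measurements identify both the intercept and the slope.

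*Key words and phrases:* Exponential tilting, Functional data analysis, Heterogeneous errors, Identification, Minimax rate, Quantile regression, Sparse design.

## 1. Introduction

In many longitudinal studies, each subject is seen only a few times. Mean regression on the underlying trajectory is still possible, because it depends only on covariances, which can be estimated by pooling subjects (Yao et al., 2005; Şentürk and Müller, 2010). Yan and Yao (2026) recently obtained the minimax prediction rates for this problem. They are polynomial in the number $n$ of subjects, even when the number of measurements per subject is bounded.

Zhou, Lai and Kong (ZLK below) extended the pooling approach to quantiles through the FLOQR model
$$Q_{Y|X}(t;\tau)=\alpha(t)+(\mathcal L_X\beta)(t),\tag{1.1}$$
where $\tau\in(0,1)$ is fixed and the operator is linear in $X$. The model includes the varying coefficient operator $\beta(t)X(t)$, the history index operator, and the functional linear operator
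$$(\mathcal L_X\beta)(t)=\int_0^1\beta(s,t)X(s)\,ds.\tag{1.2}$$
Their method requires the error to be independent of $X$. They call this its major limitation and leave heterogeneous errors as an open problem. The problem is central, since heterogeneity is a main reason for using quantile regression.

For densely observed, noise-free predictors, Kato (2012) allowed heterogeneous errors and obtained the optimal slope rate $n^{-2b/(2a+2b+1)}$. There, the covariance eigenvalues decay as $j^{-2a}$ and the slope coefficients as $j^{-b-1/2}$. Li et al. (2016) developed tests based on estimated scores, and examined sparse designs by simulation. For finite-dimensional covariates, Wei and Carroll (2009) and Wang et al. (2012) corrected quantile regression for measurement error. These works do not determine what a bounded number of measurements reveals about (1.1).

There are three difficulties. (a) The sign of the residual depends on the whole predictor trajectory, so the usual estimating equation cannot be evaluated. (b) The data reveal only the joint law of the response and $m$ values of the predictor. Removing the measurement error therefore does not recover the law of $Y$ given $X$. (c) A Gaussian predictor is unbounded, so two different slopes give quantiles that are sometimes far apart. A lower bound must conceal this difference while keeping the quantile restriction exact for every trajectory.

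Our contributions are as follows. First, for Gaussian predictors we represent the cross-covariance between $X$ and the conditional quantile as a limit of observable weighted quantiles. This identifies (1.1) up to its intercept from two measurements. Second, for (1.2) with $m>a+1/2$, we construct an estimator and prove a matching lower bound. In terms of rates, $n$ sparsely and noisily measured subjects are worth $\log n/\log\log n$ fully observed ones. Third, we show that the intercept in (1.2) is not identified over the Gaussian class for any fixed $m$. Hence no extension of the ZLK method can consistently estimate quantile trajectories over that class. Fourth, for a class of bounded predictors and error-free responses, we identify the intercept as well.

Several ideas come from earlier work. Using extreme covariate values is a form of identification at infinity (Chamberlain, 1986; Khan and Tamer, 2010). Pairing polynomial approximation with moment matching follows Lepski et al. (1999) and Cai and Low (2011). The covariance condition and the projection step follow Cardot and Johannes (2010). Lemma S2 adapts the familiar use of mixed differences to build signed measures with zero marginals.

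Section 2 presents the model, the estimation strategy, and the results for a general operator. Section 3 treats specific models and gives the minimax rates. Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 FLOQR model with heterogeneous errors

Let $X$ and $Y$ be jointly measurable processes on $[0,1]$. Write $Q(t)$ for the right side of (1.1), so that
$$Y(t)=Q(t)+\varepsilon(t),\qquad P\{\varepsilon(t)\le0\mid X\}=\tau .$$
No model is assumed at other quantile levels. For independent copies $(X_i,Y_i)$, $i=1,\dots,n$, we observe times $S_{il}$ and $T_{ij}$ together with
$$U_{il}=X_i(S_{il})+\epsilon_{X,il}\quad(l\le m),\qquad V_{ij}=Y_i(T_{ij})+\epsilon_{Y,ij}\quad(j\le N).$$
The integers $m,N\ge1$ are fixed, and the times are uniform on $[0,1]$. The measurement errors are centered normal, with fixed variances $\sigma_X^2,\sigma_Y^2\ge0$. All times and measurement errors are independent of each other and of the trajectories.

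Let $r_{XX}$ and $\Gamma$ be the covariance function and covariance operator of $X$. Define
$$r_{XQ}(s,t)=\operatorname{Cov}\{X(s),Q(t)\},\qquad 
\ell_n=\begin{cases}\log n/\log\log n,&\sigma_X>0,\\ \log n,&\sigma_X=0.\end{cases}$$
Under (1.2), $r_{XQ}(\cdot,t)=\Gamma\beta(\cdot,t)$. Our first task is to recover $r_{XQ}$, although $Q$ is never observed.

### 2.2 Estimation strategy

Weighting a Gaussian population by $e^{\lambda X(s)}$ shifts $Q(t)$ by $\lambda r_{XQ}(s,t)$. It changes neither the variance of $Q(t)$ nor the conditional law of the error. Independent measurement error cancels when the weights are normalized. We therefore let $q_\lambda(s,t)$ be the $\tau$th quantile of the observable distribution function
$$y\mapsto\frac{E\{e^{\lambda U_{11}}\mathbb I(V_{11}\le y)\mid S_{11}=s,\ T_{11}=t\}}{E(e^{\lambda U_{11}}\mid S_{11}=s)}.\tag{2.1}$$

Optimal slope estimation requires tilting along local differences of $X$. A *contrast* is a functional $w(x)=\sum_{l=1}^m w_lx(s_l)$, where some weights may be zero. Its target is
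$$\theta=\operatorname{Cov}\{w(X),Q(t)\}=w\{r_{XQ}(\cdot,t)\}.$$
A local difference can be much smaller than the measurement noise. In that case, we estimate the effect of small tilts and extrapolate. Below, $\kappa=\nu/(2m+2)$, with $\nu$ as in Conditions 1 and 2.

**Algorithm 1: Tilted quantile estimator.**

**Input:** A contrast $w$, a time $t$, and a scale $v>0$.

1. Put $h=n^{-1/(2m+2)}$. Keep the subjects with $|T_{i1}-t|\le h$ and $|S_{il}-s_l|\le h$ for all $l$.
2. With $W_i=\sum_lw_lU_{il}$ and sums over the retained subjects, form
$$\hat F(y,z)=\sum_i e^{zW_i}\mathbb I(V_{i1}\le y)\Big/\sum_i e^{zW_i}.$$
3. Use one of two versions.
   - *Direct:* set $\lambda=\sqrt{\kappa\log n}/(2v)$ and $\tilde F(y)=\hat F(y,\lambda)$.
   - *Extrapolated:* set $L=\lfloor\kappa\log n/(8\log\log n)\rfloor$ and $\lambda=\sqrt L/(4v)$. Let $\tilde F(y)$ be the value at $\lambda$ of the degree-$L$ Taylor polynomial of $\hat F(y,\cdot)$ at zero.
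4. Let $\hat q$ be the smallest integer $y\in[-\log n,\log n]$ with $\tilde F(y)\ge\tau$. Put $\hat q=0$ if there is none, or if no subject is retained.

**Output:** $\hat\theta=\hat q/\lambda$.

### 2.3 Theoretical guarantees

Fix $\nu\in(0,1]$ and $C_0\ge\max(1,\sigma_X^2,\sigma_Y^2)$.

**Condition 1.** $X$ is Gaussian with continuous paths, $EX(s)^2\le C_0$, and $E\{X(s)-X(s')\}^2\le C_0|s-s'|^{2\nu}$.

**Condition 2.** For each $t$, the map $x\mapsto(\mathcal L_x\beta)(t)$ is a continuous linear functional on $C[0,1]$. Moreover, $EQ(t)^2\le C_0$ and $E\{Q(t)-Q(t')\}^2\le C_0|t-t'|^{2\nu}$.

**Condition 3.** Given $X$, the error $\varepsilon(t)$ has a density $f_t(\cdot\mid X)$ that is bounded by $C_0$, is Lipschitz with constant $C_0$, and satisfies $f_t(0\mid X)\ge1/C_0$.

**Remark 2.1.** Condition 3 is the conditional version of Condition 3 of ZLK, and corresponds to (A5)–(A6) of Kato (2012). It requires no moments or symmetry of the error. ZLK use Gaussianity for prediction and confidence bands.

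Throughout, $c$ and $C$ denote positive constants that are uniform in $n$ and over the class under consideration. Risk bounds are asserted for all sufficiently large $n$.

**Theorem 2.1.** *Assume Conditions 1–3.*

*(a) There is a constant $B$ such that, for all $s$, $t$ and real $\lambda$,*
$$|q_\lambda(s,t)-\lambda r_{XQ}(s,t)|\le B.$$
*Hence $r_{XQ}=\lim_{\lambda\to\infty}q_\lambda/\lambda$ is identified for every $m\ge1$.*

*(b) Let $m\ge2$. Two models with the same law of the observations have the same law of $X$, and their conditional quantiles differ only by a nonrandom function of $t$. In particular, $\beta$ in (1.2) is identified if $\Gamma$ is injective.*

**Theorem 2.2.** *Assume Conditions 1–3. For a fixed $C_1$, let $\sum_l|w_l|\le C_1$ and $1/\log n\le v\le C_1$.*

*(a) If $v^2\ge\operatorname{Var}w(X)+\sigma_X^2\sum_lw_l^2$, the direct version satisfies $E(\hat\theta-\theta)^2\le Cv^2/\log n$.*

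*(b) If $v^2\ge\operatorname{Var}w(X)$, the extrapolated version satisfies $E(\hat\theta-\theta)^2\le Cv^2\log\log n/\log n$.*

Taking $w(x)=x(s)$ and $v^2=2C_0$ in (a) gives an estimator with
$$\sup_{s,t}E\{\hat r_{XQ}(s,t)-r_{XQ}(s,t)\}^2\le C/\log n.\tag{2.2}$$
For the varying coefficient operator, $\beta(t)=r_{XQ}(t,t)/r_{XX}(t,t)$ wherever the denominator is positive. The history index operator is a special case of (1.2).

## 3. Specific functional quantile regression models

### 3.1 Functional linear QR model with Gaussian predictors

Consider (1.2). Fix $a>1/2$, $b>0$ and $\nu<a-1/2$, and put $p=\lfloor a+1/2\rfloor$. Let $\{\phi_j\}_{j\ge1}$ be an orthonormal wavelet basis on $[0,1]$ of sufficiently high order (Cohen et al., 1993), listed from coarse to fine. It has the following properties.

- $\phi_j$ is supported in an interval $I_j\subset[0,1]$ of length at most $C/j$, and $\|\phi_j^{(k)}\|_\infty\le Cj^{k+1/2}$ for $k\le p$.
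- For each $l$, a point belongs to at most $C$ of the intervals $I_j$ with $2^l\le j<2^{l+1}$.
- For $j$ larger than a fixed $j_0$, $\phi_j$ is orthogonal to polynomials of degree below $p$.

Define $\|f\|_\gamma^2=\sum_jj^{2\gamma}\langle f,\phi_j\rangle^2$. For $0\le\gamma\le\max(a,b)$, this norm is equivalent to the Sobolev norm of order $\gamma$.

**Condition 4.** $\sup_t\|\beta(\cdot,t)\|_b\le C_0$, and for all $f\in L_2[0,1]$,
$$C_0^{-1}\|f\|_{-a}^2\le\operatorname{Var}\langle f,X\rangle\le C_0\|f\|_{-a}^2.$$

The second requirement says that the reproducing kernel space of $X$ is the Sobolev space of order $a$. It holds for Matérn processes of smoothness $a-1/2$. The $\phi_j$ need not be eigenfunctions of $\Gamma$.

Let $\mathcal P$ be the class of models (1.2) satisfying Conditions 1–4. For $\gamma\in\{0,a\}$, put
$$\mathcal R_\gamma(\hat\beta)=E\int_0^1\|\hat\beta(\cdot,t)-\beta(\cdot,t)\|_{-\gamma}^2\,dt.$$
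Thus $\mathcal R_0$ is the squared $L_2$ risk, and $\mathcal R_a$ is equivalent to the prediction risk for the centered quantile trajectory.

#### 3.1.1 Functional approach

Suppose $m>a+1/2$, which is equivalent to $m\ge p+1$. For $j>j_0$ and $s\in I_j$, define
$$w_{j,s}(x)=x(s)-(\Pi_jx)(s),$$
where $\Pi_jx$ is the polynomial of degree below $p$ that interpolates $x$ at $p$ equally spaced points dividing $I_j$ into equal parts. For $j\le j_0$, put $w_{j,s}(x)=x(s)$. These contrasts have bounded weights, and the vanishing moments give
$$g_j(t):=\langle r_{XQ}(\cdot,t),\phi_j\rangle=\int_{I_j}\phi_j(s)\,w_{j,s}\{r_{XQ}(\cdot,t)\}\,ds.\tag{3.1}$$
In Section S3 we show that $\operatorname{Var}w_{j,s}(X)\le v_j^2:=C_2j^{1-2a}$ for a constant $C_2$.

**Algorithm 2: Slope estimator.**

1. Put $J=\lceil\ell_n^{1/(2a+2b+1)}\rceil$.
2. For $j\le J$, obtain $\hat g_j(t)$ from (3.1) by applying Algorithm 1 to $w_{j,s}$ with scale $v_j$. Use the direct version if $\sigma_X=0$ and the extrapolated version otherwise.
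3. Let $(\hat\Gamma_{jk})$ be the symmetrized sample cross-covariance matrix of the vectors $\{U_{i1}\phi_j(S_{i1})\}_{j\le J}$ and $\{U_{i2}\phi_k(S_{i2})\}_{k\le J}$.
4. Set $\hat M=(j^ak^a\hat\Gamma_{jk})$. Replace $\hat M$ by the identity if its smallest eigenvalue is below $1/(2C_0)$.

**Output:** $\hat\beta(s,t)=\sum_{j\le J}j^a\hat u_j(t)\phi_j(s)$, where $\hat u(t)=\hat M^{-1}\{j^a\hat g_j(t)\}_{j\le J}$.

#### 3.1.2 Convergence rates

**Theorem 3.1.** *Let $\gamma\in\{0,a\}$.*

*(a) If $m>a+1/2$, Algorithm 2 satisfies $\sup_{\mathcal P}\mathcal R_\gamma(\hat\beta)\le C\ell_n^{-2(b+\gamma)/(2a+2b+1)}$.*

*(b) For every $m\ge2$, there is an estimator with $\sup_{\mathcal P}\mathcal R_\gamma(\hat\beta)\le C(\log n)^{-(b+\gamma)/(2a+b)}$.*

#### 3.1.3 Lower bounds and prediction

The lower bounds hold even when the law of $X$ is known. Call a centered law satisfying the predictor requirements in Conditions 1 and 4 *localizable* if, for every $J\ge1$, there are functions $\chi_{-m},\dots,\chi_J$ with the following properties.

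- The variables $\langle\chi_j,X\rangle$ are independent standard normal.
- At each point of $[0,1]$, at most one of the functions $\psi_j=\Gamma\chi_j$ is nonzero.
- With $C$ independent of $J$,
$$\max_{j\le0}\|\chi_j\|_b\le C,\qquad\Big\|\sum_{j=1}^J\chi_j\Big\|_b\le CJ^{a+b+1/2},\qquad\max_{j\ge1}\|\psi_j\|_\infty\le CJ^{1/2-a}.\tag{3.2}$$

For every $a>1/2$, the series $X=\sum_kk^{-a}\zeta_k\phi_k$ with independent standard normal $\zeta_k$ is localizable. Take functions $k^a\phi_k$ with disjoint supports: $m+1$ fixed ones in $[0,1/2)$, and $J$ with $k\asymp J$ in $(1/2,1]$.

The Ornstein–Uhlenbeck process, with $r_{XX}(s,s')=e^{-|s-s'|}$ and $a=1$, is also localizable. Here $\Gamma(\psi-\psi'')=2\psi$ for smooth $\psi$ with compact support in $(0,1)$. Take disjoint smooth bumps $\psi_j$, normalized by $\int(\psi_j^2+\psi_j'^2)=2$, and put $\chi_j=(\psi_j-\psi_j'')/2$. For $j\le0$ the bumps are fixed. For $j\ge1$ they are rescaled copies of one bump, with width $\asymp J^{-1}$ and hence height $\asymp J^{-1/2}$.

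Fix a localizable law and $\varrho\in(0,1/2]$. Let $f_0$ be a positive $C^2$ density with $\tau$th quantile zero and
$$|f_0'|+|f_0''|\le A_0f_0\tag{3.3}$$
for some $A_0$. Shifted Cauchy, Student and logistic densities qualify. Let $\mathcal P_0\subset\mathcal P$ consist of the models in which $X$ has the fixed law, $Y(t)$ is constant in $t$, and
$$|f_t(e\mid X)/f_0(e)-1|\le\varrho\quad\text{for all }e.$$

**Theorem 3.2.** *Fix any $m,N\ge1$, and let $C_0$ be sufficiently large.*

*(a) For some $d_0>0$, the class $\mathcal P_0$ contains models with a common slope and with every intercept in $[-d_0,d_0]$, all having the same law of the observations.*

*(b) $\displaystyle\inf_{\hat r}\sup_{\mathcal P_0}E\iint(\hat r-r_{XQ})^2\ge c/\log n$.*

*(c) $\displaystyle\inf_{\hat\beta}\sup_{\mathcal P_0}\mathcal R_\gamma(\hat\beta)\ge c\,\ell_n^{-2(b+\gamma)/(2a+2b+1)}$ for $\gamma\in\{0,a\}$.*

Combining these bounds gives our main result.

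**Corollary 3.3.** *Let $C_0$ be sufficiently large. If $m>a+1/2$, then for $\gamma\in\{0,a\}$,*
$$\inf_{\hat\beta}\sup_{\mathcal P}\mathcal R_\gamma(\hat\beta)\asymp\ell_n^{-2(b+\gamma)/(2a+2b+1)}.$$
*For every $m\ge1$, the minimax squared $L_2$ risk for $r_{XQ}$ over $\mathcal P$ is of exact order $1/\log n$.*

**Remark 3.1.** For Ornstein–Uhlenbeck predictors, two measurements attain the optimal rate, and no larger fixed number improves it. The proof of Theorem 3.2 also applies when the response is observed completely and without error.

**Remark 3.2.** For a new subject with measurements $\boldsymbol U^*$ at times $\boldsymbol S^*$, the prediction target of ZLK is
$$E\{Q(t)\mid\boldsymbol U^*,\boldsymbol S^*\}=EQ(t)+r_{XQ}(\boldsymbol S^*,t)^T\Sigma_{U^*}^{-1}(\boldsymbol U^*-\boldsymbol\mu^*),$$
where $\boldsymbol\mu^*$ and $\Sigma_{U^*}$ are the mean and covariance of $\boldsymbol U^*$ given the times. Over $\mathcal P$, the first term is not identified. The function $r_{XQ}$ in the second is identified, but its optimal root mean squared error is of order $(\log n)^{-1/2}$.

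**Remark 3.3.** If $\varepsilon$ is independent of $X$, no tilting is needed. With $V=Y(t)+\epsilon_Y$, Stein's identity, used as in Brillinger (1983), gives
$$r_{XQ}(s,t)=\operatorname{Cov}\{X(s),\arctan V\}\big/E\{(1+V^2)^{-1}\}.$$
Both terms are ordinary pooled moments. Theorem 3.2 shows that any fixed amount $\varrho$ of heterogeneity, however small, forces logarithmic rates.

### 3.2 Bounded predictors

With a Gaussian predictor and injective $\Gamma$, linear quantiles at two levels must share their slope, since otherwise they cross. Bounded predictors allow the slope to vary with $\tau$, as in linear location-scale models. Tilting can then concentrate the predictor on a single trajectory, which also reveals the intercept.

**Theorem 3.4.** *Let $m\ge2$ and $\sigma_Y=0$. Consider models (1.2) that satisfy Condition 3 and in which the support $\mathcal X$ of $X$ is compact in $C[0,1]$. Assume that, for almost every $s$, the map $x\mapsto x(s)$ has a unique maximizer $x_s^+$ and a unique minimizer $x_s^-$ on $\mathcal X$.*

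*(a) Within this class, the law of the observations determines $x_s^\pm$ and $\alpha(t)+\langle\beta(\cdot,t),x_s^\pm\rangle$ for almost every $(s,t)$.*

*(b) Suppose the true predictor is $X(s)=\sum_{j\ge0}c_j\zeta_j\cos(\pi js)$, where $c_j>0$, $\sum_jc_j<\infty$, and the $\zeta_j$ are independent with support endpoints $\pm1$. Then $\alpha$ and $\beta$ are identified almost everywhere within this class.*

## 4. Concluding remarks

For Gaussian predictors, the heterogeneous error problem of ZLK has a precise answer. The slope is identified from two measurements, but in the functional linear model its minimax rate is logarithmic, and the intercept is not identified. Polynomial rates therefore require further restrictions on the model or a richer sampling design.

Our estimators are designed to attain the rates. They use the constants that define the class, and we make no claim about their accuracy in moderate samples. The lower bounds concern (1.2), and not the varying coefficient operator. When $2\le m\le a+1/2$, Theorems 3.1 and 3.2 place the slope risk between two powers of $\log n$, and the exact exponent remains open.

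## Supplementary Material

### S1. Proof of Theorem 2.1

Condition 3 gives $c_0>0$ such that
$$P\{\varepsilon(t)\le-1\mid X\}\le\tau-4c_0,\qquad P\{\varepsilon(t)\le1\mid X\}\ge\tau+4c_0.\tag{S.1}$$
For a contrast $w$, put $\zeta=w(X)$ and $\theta=\operatorname{Cov}\{\zeta,Q(t)\}$. Let $P_\lambda$ have density $e^{\lambda\zeta}/Ee^{\lambda\zeta}$ with respect to $P$.

**Lemma S1.** *There is a constant $B$ with the following property. If $|\lambda\operatorname{Cov}\{\zeta,Q(t')-Q(t)\}|\le1$, then $V=Y(t')+\epsilon_Y$ satisfies*
$$P_\lambda(V\le\lambda\theta-B)\le\tau-2c_0,\qquad P_\lambda(V\le\lambda\theta+B)\ge\tau+2c_0.$$

*Proof.* The density of $P_\lambda$ is a function of $X$, so (S.1) holds under $P_\lambda$. Under $P_\lambda$, the variable $Q(t')+\epsilon_Y-\lambda\theta$ is normal. Its mean is at most $\sqrt{C_0}+1$ in absolute value, and its variance is at most $2C_0$. Choose $B$ so that the absolute value of this variable is at least $B-1$ with probability at most $2c_0$. The union bound gives both inequalities. $\square$

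Let $W=\zeta+\sum_lw_l\epsilon_{X,l}$. By independence of the measurement errors, for every complex $z$,
$$\frac{E\{e^{zW}\mathbb I(V\le y)\}}{Ee^{zW}}=\frac{E\{e^{z\zeta}\mathbb I(V\le y)\}}{Ee^{z\zeta}}.\tag{S.2}$$
Taking $w(x)=x(s)$ and $t'=t$ proves the inequality in (a). The observations determine (2.1) for almost every $(s,t)$, and $r_{XQ}$ is continuous. This proves (a).

If $m\ge2$, the first two moments of $(U_{11},U_{12})$ given the times determine the mean and covariance of $X$, and hence its law. The difference of the two operators at $t$ is integration against a finite signed measure. By (a), this integral of $X$ is uncorrelated with every $X(s)$. It therefore has variance zero, which proves (b). $\square$

### S2. Proof of Theorem 2.2

Let $K_i$ indicate that subject $i$ is retained. Then $\pi_n=EK_i\ge h^{m+1}=n^{-1/2}$. For $y\in\mathbb R\cup\{\infty\}$, define
$$\hat A_y(z)=\frac1{n\pi_n}\sum_iK_ie^{zW_i}\mathbb I(V_{i1}\le y),\qquad A_y(z)=E\{e^{zW}\mathbb I(V\le y)\}.$$
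Here $W$ is formed at the exact points $s_l$, and $V$ is measured at an independent uniform time in the window around $t$. Put $F(y,z)=A_y(z)/A_\infty(z)$, and note that $\hat F=\hat A_y/\hat A_\infty$.

Given times in the windows, we can write $W_1=W+\Delta$, where $\Delta$ is normal and $E\Delta^2\le Ch^{2\nu}=Cn^{-2\kappa}$. Let $|z|\le n^\kappa$ and $x=\operatorname{Re}z$. By the Cauchy–Schwarz inequality, the bias of $\hat A_y(z)$ is at most $C|z|n^{-\kappa}\|e^{xW}\|_{L_2}$. Its standard deviation is at most $Cn^{-1/4}\|e^{xW}\|_{L_4}$. Since $\kappa\le1/4$,
$$E|\hat A_y(z)-A_y(z)|\le C(1+|z|)n^{-\kappa}\exp(xEW+2x^2\operatorname{Var}W).\tag{S.3}$$

In both versions, $\lambda\le(\log n)^2$ for large $n$. We claim that, with probability $1-O(n^{-\kappa/4})$,
$$|\tilde F(y)-F(y,\lambda)|\le c_0\quad\text{for all integers }|y|\le\log n.\tag{S.4}$$

*Direct version.* We have $A_\infty(\lambda)\ge e^{\lambda EW}$ and $2\lambda^2\operatorname{Var}W\le(\kappa/2)\log n$. Thus (S.3) gives
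$$E|\hat A_y(\lambda)-A_y(\lambda)|/A_\infty(\lambda)\le C(\log n)^2n^{-\kappa/2}.$$
Markov's inequality and a union bound over the grid and $y=\infty$ prove (S.4).

*Extrapolated version.* The variable $W$ is normal with bounded mean and variance. Hence $|A_\infty|\ge c$ and $|A_y|\le C$ on the closed unit disc. Cauchy's formula on $|z|=2$ and (S.3) give
$$E\sup_{|z|\le1}|\hat A_y(z)-A_y(z)|\le Cn^{-\kappa}.$$
With probability $1-O(n^{-\kappa/2}\log n)$, these suprema are at most $n^{-\kappa/2}$ for every $y$ on the grid and for $y=\infty$. On this event, $\hat F(y,\cdot)$ is analytic on the disc and within $Cn^{-\kappa/2}$ of $F(y,\cdot)$. By Cauchy's estimates, their Taylor coefficients differ by at most the same amount. Their degree-$L$ Taylor polynomials at $\lambda$ therefore differ by at most
$$C(L+1)(\log n)^{2L}n^{-\kappa/2}\le C(L+1)n^{-\kappa/4}.$$

It remains to bound the Taylor remainder of $F$. Let $H_k$ be the orthonormal Hermite polynomials, and write $\zeta=E\zeta+v_0\zeta_0$, with $\zeta_0$ standard normal and $v_0\le v$. Then
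$$e^{z\zeta}/Ee^{z\zeta}=\sum_{k\ge0}(zv_0)^kH_k(\zeta_0)/\sqrt{k!}.$$
By (S.2) and the Cauchy–Schwarz inequality, the remainder at $\lambda$ is at most
$$\Big\{\sum_{k>L}(L/16)^k/k!\Big\}^{1/2}\le2^{-L}.$$
This proves (S.4).

*Conclusion.* In both versions, $\lambda\{\operatorname{Var}\zeta\}^{1/2}\le C\sqrt{\log n}$. Hence $|\lambda\theta|\le C\sqrt{\log n}$, and by Condition 2, Lemma S1 applies to every $t'$ in the window. Averaging over $t'$ shows that its bounds hold for $F(\cdot,\lambda)$. On the event (S.4), we obtain $|\hat q-\lambda\theta|\le B+1$. Off that event, $|\hat q-\lambda\theta|\le2\log n$. Therefore $E(\hat\theta-\theta)^2\le C/\lambda^2$, which gives (a) and (b). $\square$

### S3. Proof of Theorem 3.1

*Step 1: Variance of the contrasts.* We have $\sum_{k>K}k^{-2a}\phi_k(s)^2\le CK^{1-2a}$. By Condition 4, the wavelet series of $X-EX$ converges in mean square, uniformly in $s$. Its limit is mean-square continuous, so it equals $X(s)-EX(s)$ almost surely for each $s$. Consequently, every contrast satisfies
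$$\operatorname{Var}w(X)\le C_0\sum_kk^{-2a}w(\phi_k)^2.$$

For $j>j_0$, the contrast $w_{j,s}$ annihilates polynomials of degree below $p$. Taylor's formula gives
$$|w_{j,s}(\phi_k)|\le Ck^{1/2}\min\{1,(k/j)^p\}.$$
At most $C$ of these terms are nonzero in each dyadic block of indices. Since $0<2a-1<2p$,
$$\operatorname{Var}w_{j,s}(X)\le C\sum_{l\ge0}2^{l(1-2a)}\min\{1,(2^l/j)^{2p}\}\le C_2j^{1-2a}.$$
For $j\le j_0$, the final bound holds after enlarging $C_2$.

*Step 2: The coefficients.* For large $n$, we have $v_j\ge1/\log n$ for all $j\le J$. Also, $\int|\phi_j|\le Cj^{-1/2}$. Theorem 2.2 and Minkowski's inequality yield
$$E\{\hat g_j(t)-g_j(t)\}^2\le Cj^{-2a}/\ell_n.\tag{S.5}$$

*Step 3: Inversion.* Fix $t$ and suppress it. The matrix $M=(j^ak^a\langle\Gamma\phi_j,\phi_k\rangle)_{j,k\le J}$ has spectrum in $[C_0^{-1},C_0]$. Each $\hat\Gamma_{jk}$ estimates $\langle\Gamma\phi_j,\phi_k\rangle$ with mean squared error at most $CJ^2/n$. The replacement in Algorithm 2 occurs only if the original matrix is at distance at least $1/(2C_0)$ from $M$. Hence, in operator norm,
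$$\|\hat M^{-1}\|\le2C_0,\qquad E\|\hat M^{-1}-M^{-1}\|^2\le CJ^{4a+4}/n.$$

Put $u=M^{-1}(j^ag_j)_{j\le J}$ and $\beta_J=\sum_{j\le J}j^au_j\phi_j$. Then $\beta_J$ is the projection of $\beta$ onto the span of $\phi_1,\dots,\phi_J$ in the inner product $\langle\Gamma\cdot,\cdot\rangle$. Condition 4 gives $|u|\le C$ and $\|\beta_J-\beta\|_{-a}\le CJ^{-a-b}$. Since $\|\hat\beta-\beta_J\|_{-a}=|\hat u-u|$, (S.5) implies
$$E\|\hat\beta-\beta\|_{-a}^2\le C\big(J/\ell_n+J^{4a+4}/n+J^{-2a-2b}\big)\le CJ^{-2a-2b}.$$
Finally,
$$\|\hat\beta-\beta\|_0^2\le J^{2a}\|\hat\beta-\beta\|_{-a}^2+C_0^2J^{-2b}.$$
Integrating over $t$ proves (a).

For (b), use the wavelet coefficients of the estimator in (2.2). The right side of (S.5) becomes $C/(j\log n)$, so $J/\ell_n$ is replaced by $J^{2a}/\log n$. Take $J=\lceil(\log n)^{1/(4a+2b)}\rceil$. $\square$

### S4. Proof of Theorem 3.2

Put $\eta_i=\langle\chi_{-i},X\rangle$ for $0\le i\le m$, and $\xi_j=\langle\chi_j,X\rangle$ for $1\le j\le J$. Then
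$$X=\sum_{i=0}^m\eta_i\psi_{-i}+\sum_{j=1}^J\xi_j\psi_j+X^\perp,$$
where $X^\perp$ is independent of $(\eta,\xi)$. Each measurement involves at most one coordinate of $(\eta,\xi)$.

Take $Y(t)\equiv Y$ and $Z=\sum_{i=0}^m\eta_i$. In the *reference model*, $Y-Z$ is independent of $X$ and has density $f_0$. The response measurements are a randomization of $Y$, so we may suppose that $Y$ itself is observed.

#### S4.1 An unobservable change of the quantile

Let $\varphi$ be the standard normal density.

**Lemma S2.** *There is a measurable function $R(\eta,e)$, smooth in $e$, with the following properties.*

*(i) $R$ and its first two derivatives in $e$ are uniformly bounded, and vanish for $|e|\ge2^{m+1}$.*

*(ii) $R(\eta,0)=1$ for every $\eta$.*

*(iii) For every $i$, every $y$, and all values of the other coordinates,*
$$\int R\{\eta,y-Z(\eta)\}\varphi(\eta_i)\,d\eta_i=0.$$

*Proof.* Let $\mathcal T_i$ act on the coordinate $x=\eta_i$ by
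$$(\mathcal T_iG)(x)=\mathbb I(x>-2^i)\frac{\varphi(x+2^i)}{\varphi(x)}G(x+2^i)+\mathbb I(x\le2^i)\frac{\varphi(x-2^i)}{\varphi(x)}G(x-2^i).$$
Both weights are at most $\exp(4^i/2)$. A change of variables gives $\int(\mathcal T_iG)\varphi=\int G\varphi$. The operators commute because they act on different coordinates.

Choose a smooth function $k$ supported in $(-1,1)$ with $k(0)=1$. Apply $\prod_{i=0}^m(I-\mathcal T_i)$ to $\eta\mapsto k\{y-Z(\eta)\}$. With $e=y-Z(\eta)$, the result has the form
$$R(\eta,e)=k(e)+\sum_q\omega_q(\eta)k(e-q),$$
with bounded weights $\omega_q$. Each $q$ is a nonempty signed sum of distinct powers $2^i$, $0\le i\le m$. It is therefore a nonzero integer with $|q|<2^{m+1}$. This proves (i) and (ii). Placing the factor $I-\mathcal T_i$ first proves (iii). $\square$

**Lemma S3.** *There is $\varrho_1\in(0,1)$, not depending on $J$, with the following property. Let $D$ be an affine function of $\xi$. Let $\mathsf h(y\mid\xi)$ integrate to one in $y$ and satisfy*
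$$\big|\partial_e^k\{\mathsf h(D+e\mid\xi)-f_0(e)\}\big|\le\varrho_1f_0(e),\qquad k=0,1.\tag{S.6}$$
*Then there is a model with $Q=Z+D$ whose error density satisfies $|\partial_e^k\{f(e\mid X)-f_0(e)\}|\le\varrho f_0(e)$ for $k=0,1$. Its observations have the same law as if $Y-Z$ had conditional density $\mathsf h(\cdot\mid\xi)$ given $X$.*

*Proof.* Let $\mathsf H$ be the distribution function of $\mathsf h$, and define
$$P(Y\le y\mid X)=\mathsf H(y-Z\mid\xi)+\{\tau-\mathsf H(D\mid\xi)\}R(\eta,y-Z-D).\tag{S.7}$$
By (S.6), $|\tau-\mathsf H(D\mid\xi)|\le\varrho_1$. The density $f_0$ is bounded below on $[-2^{m+1},2^{m+1}]$. Thus the stated density bounds hold when $\varrho_1$ is small enough. In particular, (S.7) is a distribution function. By Lemma S2(ii), it equals $\tau$ at $y=Z+D$.

Whatever the $m$ measurement times are, one of the $m+1$ coordinates $\eta_i$ enters none of the predictor measurements. By Lemma S2(iii), integrating out that coordinate removes the second term in (S.7). $\square$

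These models satisfy Condition 3 when $C_0$ is large. By (3.3),
$$f_0(y+u)\le e^{A_0|u|}f_0(y).\tag{S.8}$$
Hence we may fix $d_0\in(0,1]$ such that
$$|f_0^{(k)}(e+d)-f_0^{(k)}(e)|\le\tfrac12\varrho_1f_0(e)\qquad(|d|\le d_0,\ k=0,1).\tag{S.9}$$

We use Le Cam's two-point bound in the following form. If two sample laws are within total variation distance $1/2$ and their parameters are at distance $\Delta$, then every estimator has maximal squared risk at least $\Delta^2/16$.

#### S4.2 Parts (a) and (b)

For (a), apply Lemma S3 with $D\equiv d\in[-d_0,d_0]$ and $\mathsf h=f_0$. The intercept is $d$, and the observations have the reference law.

For (b), take $J=1$, $\delta=d_0/(2\sqrt{\log n})$ and $D=\delta\xi_1$. Put
$$G=D\,\mathbb I(|D|>d_0),\qquad\mathsf h(y\mid\xi)=f_0(y-G).$$
Since $|D-G|\le d_0$, (S.9) implies (S.6). For one subject, the total variation distance from the reference law is at most $P(G\ne0)\le2n^{-2}$. The two cross-covariances differ by $\delta\psi_1$, where $\psi_1$ is fixed and nonzero. The two-point bound proves (b).

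#### S4.3 Part (c)

For a constant $A_1\ge1$ to be chosen, set
$$J=\lceil\ell_n^{1/(2a+2b+1)}\rceil,\quad L=\lceil A_1\ell_n\rceil,\quad\Lambda=\sqrt{32L},\quad\delta=\frac{d_0}{2m\Lambda},\quad D=\delta\sum_{j=1}^J\xi_j.$$
Since $2a+2b+1>2$, we have $J^2=o(L)$.

The slope is changed by $\Delta=\delta\sum_{j=1}^J\chi_j$. By (3.2), $\|\Delta\|_b\le C$. Moreover,
$$\operatorname{Var}\langle\Delta,X\rangle=J\delta^2,\qquad J\delta=\Big\langle\Delta,\sum_{j=1}^J\psi_j\Big\rangle\le CJ^{1/2-a}\|\Delta\|_0.$$
Since $\delta\asymp J^{-a-b-1/2}$, it follows that
$$\|\Delta\|_{-\gamma}^2\ge cJ^{-2(b+\gamma)},\qquad\gamma\in\{0,a\}.\tag{S.10}$$

Again put $G=D\,\mathbb I(|D|>d_0)$. The event $G\ne0$ is now too likely to ignore, so we must cancel its effect on the observations. Define
$$\mathcal G(y,\xi)=f_0(y-G)-f_0(y).$$
It has integral zero in $y$. By (3.3) and (S.8),
$$|\partial_y^k\mathcal G|\le Ce^{A_0|D|}\mathbb I(|D|>d_0)f_0(y),\qquad k=0,1.\tag{S.11}$$
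Let $\mathcal E=\{\max_j|\xi_j|\le\Lambda\}$. Then $P(\mathcal E^c)\le2Je^{-16L}$, and $|D|\le J$ on $\mathcal E$.

*Step 1: Cancellation on $\mathcal E$.* Let $\bar P$ and $\bar E$ denote probability and expectation given $\mathcal E$. Under $\bar P$, the $\xi_j$ are independent and symmetric. Because $\cosh$ increases with the absolute value of its argument,
$$\bar Ee^{u\xi_j}=\bar E\cosh(u\xi_j)\le e^{u^2/2}.$$
Any $m$ coordinates contribute at most $d_0/2$ to $|D|$. For every index set $I$ with $|I|\le m$, the Chernoff bound therefore gives
$$\bar P(|D|>d_0\mid\xi_I)\le2\exp\{-d_0^2/(8J\delta^2)\}\le2e^{-16L/J}.\tag{S.12}$$

Take the terms of order at most $m$ in the Hoeffding (1948) decomposition of $\mathcal G$ under $\bar P$:
$$\mathcal C_1=\mathbb I_{\mathcal E}\sum_{|I|\le m}\ \sum_{I'\subset I}(-1)^{|I\setminus I'|}\bar E(\mathcal G\mid\xi_{I'}).$$
Each remaining term has conditional mean zero given any $m$ coordinates. Hence
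$$E(\mathcal G\,\mathbb I_{\mathcal E}-\mathcal C_1\mid\xi_I)=0,\qquad|I|\le m.\tag{S.13}$$
By (S.11) and (S.12),
$$|\partial_y^k\mathcal C_1|\le CJ^me^{A_0J-16L/J}f_0(y),\qquad k=0,1.\tag{S.14}$$

*Step 2: Moment matching for the remainder.* Put $\mathcal G_2=\mathcal G\,\mathbb I_{\mathcal E^c}$. In this step, norms refer to the standard normal law of $\xi$. Since $\operatorname{Var}D\le1$ for large $n$, Hölder's inequality and (S.11) give
$$\|\partial_y^k\mathcal G_2(y,\cdot)\|_{L_2}\le CP(\mathcal E^c)^{1/4}f_0(y)\le CJe^{-4L}f_0(y).\tag{S.15}$$

Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that $\|\mathsf p\|_{L_4}\le3^{L/2}\|\mathsf p\|_{L_2}$ for every polynomial $\mathsf p$ of total degree at most $L$. Together with $\|\mathsf p\|_{L_2}\le\|\mathsf p\|_{L_1}^{1/3}\|\mathsf p\|_{L_4}^{2/3}$, this gives $\|\mathsf p\|_{L_2}\le3^L\|\mathsf p\|_{L_1}$. For large $n$, it follows that
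$$E(|\mathsf p|\,\mathbb I_{\mathcal E})\ge\{3^{-L}-P(\mathcal E^c)^{1/2}\}\|\mathsf p\|_{L_2}\ge\tfrac123^{-L}\|\mathsf p\|_{L_2}.\tag{S.16}$$

Let $\mathcal K$ be the set of multi-indices of total degree at most $L$ with at most $m$ nonzero entries. Then $|\mathcal K|\le(1+JL)^m$. Write $H_{\boldsymbol k}$ for the corresponding orthonormal Hermite polynomials in $\xi$.

By (S.16), the functional $\mathsf p\mapsto E(\mathsf pH_{\boldsymbol k})$ has norm at most $2\cdot3^L$ on the polynomials of degree at most $L$, viewed as a subspace of $L_1(\mathcal E)$. The Hahn–Banach theorem gives functions $B_{\boldsymbol k}$, vanishing off $\mathcal E$, such that
$$|B_{\boldsymbol k}|\le2\cdot3^L,\qquad E(B_{\boldsymbol k}H_{\boldsymbol k'})=\mathbb I(\boldsymbol k=\boldsymbol k')\quad(\boldsymbol k,\boldsymbol k'\in\mathcal K).$$
Define
$$\mathcal C_2(y,\xi)=\sum_{\boldsymbol k\in\mathcal K}E\{\mathcal G_2(y,\cdot)H_{\boldsymbol k}\}\,B_{\boldsymbol k}(\xi).$$
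Then $\mathcal G_2-\mathcal C_2$ is orthogonal to every $H_{\boldsymbol k}$ with $\boldsymbol k\in\mathcal K$. By (S.15), for large $n$ and $k=0,1$,
$$|\partial_y^k\mathcal C_2|\le CJ(1+JL)^m3^Le^{-4L}f_0(y)\le e^{-2L}f_0(y).\tag{S.17}$$

*Step 3: The alternative model.* Set
$$\mathsf h(y\mid\xi)=f_0(y-G)-\mathcal C_1(y,\xi)-\mathcal C_2(y,\xi).$$
Both corrections are linear in $\mathcal G$, so they have integral zero in $y$. Both vanish off $\mathcal E$. On $\mathcal E$, (S.8) gives $f_0(D+e)\le e^{A_0J}f_0(e)$.

Since $J^2=o(L)$, (S.14) and (S.17) show that the corrections and their first derivatives at $y=D+e$ are $o(1)f_0(e)$, uniformly in $(e,\xi)$. Together with $|D-G|\le d_0$ and (S.9), this proves (S.6). Lemma S3 now gives a model in $\mathcal P_0$ with $Q=Z+D$.

For $|I|\le m$, (S.13) gives
$$u_I(y,\xi_I):=E\{\mathsf h(y\mid\xi)-f_0(y)\mid\xi_I\}=E(\mathcal G_2-\mathcal C_2\mid\xi_I).$$
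This function is orthogonal to all polynomials in $\xi_I$ of total degree at most $L$. By (S.15) and (S.17), for large $n$,
$$\|u_I(y,\cdot)\|_{L_2}\le e^{-L}f_0(y).\tag{S.18}$$

*Step 4: Distance between the observations.* By Lemma S3, it suffices to compare the two models in which $Y-Z$ has conditional densities $\mathsf h$ and $f_0$. In this comparison, we may also reveal $(\eta,X^\perp)$.

Condition on these variables and on the times. The predictor measurements are then equivalent to
$$U_l'=\sum_{j\in I}\xi_j\psi_j(S_l)+\epsilon_{X,l},\qquad l\le m,$$
where $I=\{j\ge1:\psi_j(S_l)\ne0\text{ for some }l\}$ has at most $m$ elements. The law of $U'$ is the same in both models. The conditional densities of $Y-Z$ given $U'$ differ by $E(u_I\mid U')$.

For $j\in I$, let $\xi_j'$ be the standardized version of $\sum_l\psi_j(S_l)U_l'$. The conditional law of $\xi_I$ given $U'$ depends only on $\xi_I'$. The pairs $(\xi_j,\xi_j')$ are independent and standard bivariate normal, with squared correlations
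$$\rho_j^2=\frac{\sum_l\psi_j(S_l)^2}{\sigma_X^2+\sum_l\psi_j(S_l)^2}.$$
Put $\rho=1$ if $\sigma_X=0$. Otherwise put $\rho=\min(1,CJ^{1/2-a}/\sigma_X)$. By (3.2), $\rho_j\le\rho$ in both cases.

Mehler's formula states that $E\{H_k(\xi_j)\mid\xi_j'\}=\rho_j^kH_k(\xi_j')$. The Hermite expansion of $u_I$ contains only total degrees above $L$. By (S.18), the total variation distance for one subject is therefore at most
$$\int\|E\{u_I(y,\xi_I)\mid U'\}\|_{L_2}\,dy\le\rho^Le^{-L}.$$

If $\sigma_X=0$, take $A_1=2$. If $\sigma_X>0$, then $\rho\le(\log n)^{-c_1}$ for large $n$, where $c_1>0$ does not depend on $A_1$. In that case, take $A_1=\max(1,2/c_1)$. In both cases the last bound is at most $n^{-2}$, so the two sample laws are within distance $1/n$. The two-point bound and (S.10) prove (c). $\square$

### S5. Proof of Theorem 3.4

Fix $s$ for which the extremizers are unique, and tilt by $e^{\lambda X(s)}$. By compactness, outside any open neighborhood of $x_s^+$ the value $x(s)$ is bounded away from its maximum. Every neighborhood of $x_s^+$ has positive probability. Hence, under $P_\lambda$, $X$ converges in probability to $x_s^+$ as $\lambda\to\infty$. Likewise, it converges to $x_s^-$ as $\lambda\to-\infty$.

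As in (S.2), the measurement error cancels from the normalized weights. The weighted mean of a second measurement at $s'$ therefore converges to $x_s^\pm(s')$. This identifies $x_s^\pm$ for almost every $s$.

Put $q^\pm=\alpha(t)+\langle\beta(\cdot,t),x_s^\pm\rangle$. Under $P_\lambda$, $Q(t)$ converges in probability to $q^\pm$ as $\lambda\to\pm\infty$. For $0<u\le C_0^{-2}$, Condition 3 gives
$$\limsup P_\lambda\{Y(t)\le q^\pm-2u\}\le\tau-\frac u{2C_0},\qquad\liminf P_\lambda\{Y(t)\le q^\pm+2u\}\ge\tau+\frac u{2C_0}.$$
Thus $q_\lambda(s,t)\to q^\pm$, which proves (a).

In (b), the support is compact because $\sum_jc_j<\infty$. For irrational $s$, the extremizers are unique and equal
$$x_s^\pm=\pm\sum_{j\ge0}c_j\operatorname{sgn}\{\cos(\pi js)\}\cos(\pi j\,\cdot).$$
Since $x_s^-=-x_s^+$, part (a) identifies $\alpha(t)$. Let $\Delta$ be the difference of two compatible slopes at $t$, and put $\Delta_j=\int_0^1\Delta(u)\cos(\pi ju)\,du$. For almost every $t$, part (a) gives
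$$\sum_{j\ge0}c_j\Delta_j\operatorname{sgn}\{\cos(\pi js)\}=0\quad\text{for almost every }s,$$
and the series converges uniformly.

For $j\ge1$, the cosine series of $\operatorname{sgn}\{\cos(\pi js)\}$ contains only odd multiples of $j$, and its coefficient at $j$ is nonzero. Suppose $k$ is the least index with $\Delta_k\ne0$. Integrating the last display against $\cos(\pi ks)$ gives $\Delta_k=0$, a contradiction. Hence $\Delta=0$. $\square$
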